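# A Short Proof of the Limit Theorem for the Multi-Dimensional Mode Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim (1994) found the rate of convergence and the non-normal limit law of the mode estimator built from a uniform kernel with shrinking bandwidth in $\Re^d$. We derive both from one elementary bound on the error made by rounding the parameter to $k$ binary places. The proof of the limit theorem needs no covering numbers and no entropy-based maximal inequality. It shows that the envelope condition of that theorem is superfluous. For convex kernels the VC condition is also superfluous, once consistency is known.

**KEYWORDS:** Cube root asymptotics, Shrinking bandwidth, Kernel mode estimators, Binary expansion.

## 1. INTRODUCTION

Chernoff (1964) estimated a mode by the center of the interval of given length that holds the most observations. Kim and Pollard (1990) explained its cube root behavior by a general theory for fixed criterion functions, and Kim (1994) extended the theory to shrinking windows in $\Re^d$.

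Let $\xi_1,\xi_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical measure. We identify sets with their indicators and write $Pf$ for $\int f\,dP$. For a bounded positive sequence $\alpha_n$, put

$$\delta_n=\alpha_n^{1/d},\qquad \beta_n=\alpha_n^{(d-1)/d},\qquad \gamma_n=n^{-1/3}\alpha_n^{-(d+1)/(3d)} .$$

Let $f_n(\cdot,\theta)$ be the window $\theta+\delta_nK$, where $K$ is a ball or another convex set. Suppose $\hat\theta_n$ maximizes $P_nf_n(\cdot,\theta)$ and $\theta_n$ maximizes $Pf_n(\cdot,\theta)$. Kim's main result is that

$$\gamma_n^{-1}(\hat\theta_n-\theta_n)\ \rightsquigarrow\ \arg\max_t\Big(-\tfrac12t'Vt+W(t)\Big),\tag{1.1}$$

where $W$ is a centered gaussian process.

Kim's proof rests on a maximal inequality for VC classes with no logarithmic loss, which comes from uniform covering number bounds and chaining in a random metric. The inequality is applied three times: on shells for the rate, to increments for equicontinuity, and again to control the random metric. The textbook method (van der Vaart and Wellner 1996, Sections 2.11, 2.14, 3.2 and 3.4) has the same structure. Seo and Otsu (2018), who also allow dependent data, use a bracketing inequality instead.

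In this paper we observe that no such inequality is needed. Down to the scale at which a move of the window affects a bounded expected number of observations, it is enough to add moments over ordinary lattices. Below that scale it is enough to count observations, and a logarithmic loss is harmless. The resulting Lemma 2.3 gives both the rate and the weak convergence. Besides basic facts on convergence in distribution, the proof quotes only Sauer's lemma, the Lindeberg central limit theorem and, for the limit process, Kolmogorov's continuity theorem.

The individual devices are classical, and our contribution is their combination. The sum over binary digits is Kolmogorov's elementary form of chaining. Davydov and Zitikis (2008) gave tightness criteria in which a moment condition is imposed only above a vanishing mesh. Ibragimov and Has'minskii (1981) used moment bounds on an expanding parameter set both to localize an estimator and to find its limit law. Other sources are credited where they are used.

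Section 2 proves consistency and the rate, and Section 3 proves (1.1). Section 4 treats balls and general convex kernels.

## 2. RATE OF CONVERGENCE

From now on $\{f_n(\cdot,\theta):\theta\in\Theta\}$ may be any family of sets indexed by a Borel set $\Theta\subset\Re^d$. We take $f_n$ jointly Borel and the probability space complete, so that the suprema below are measurable. As in Kim (1994, proof of Lemma 2.4), we assume $\delta_n/\gamma_n\to\infty$, that is, $n\delta_n^{d+4}\to\infty$. Statements are meant for large $n$. The letters $c$ and $C$ denote positive constants, independent of $n$, that may change from line to line.

Put $g_n(\cdot,\theta)=f_n(\cdot,\theta)-f_n(\cdot,\theta_n)$. Fix $L>0$ such that the ball $B_n=\{|\theta-\theta_n|\le L\delta_n\}$ lies in $\Theta$. The conditions are as follows.

**(A1)** The class $\{f_n(\cdot,\theta):\theta\in\Theta\}$ has VC dimension at most $v$, for a fixed $v\ge1$.

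**(A2)** $P|g_n(\cdot,\theta)-g_n(\cdot,\theta')|\le C\beta_n|\theta-\theta'|$ for $\theta,\theta'\in B_n$.

**(A3)** $Pg_n(\cdot,\theta)\le-c\alpha_n|\theta-\theta_n|^2$ for $\theta\in B_n$.

**(A4)** For a positive definite $V$, $\ \alpha_n^{-1}\gamma_n^{-2}Pg_n(\cdot,\theta_n+\gamma_nt)\to-\frac12t'Vt$ uniformly on compacta. Moreover, for all $s,t$ the following limit exists:

$$H(s,t)=\lim_n\ n^{-1}\alpha_n^{-2}\gamma_n^{-4}\,P\big[g_n(\cdot,\theta_n+\gamma_ns)\,g_n(\cdot,\theta_n+\gamma_nt)\big].$$

These are Kim's conditions without the bound on envelopes, and with the uniformity in $n$ made explicit. Kim assumes that the Hessian $-V_n$ of $Pg_n$ at $\theta_n$ satisfies $V_n/\alpha_n\to V$. This is used in the form (A3) in the proof of Theorem 2.5 there, and in the form (A4) in equation (3.4) there. Some such uniformity is indispensable: a reparametrization supported within $o(\gamma_n)$ of $\theta_n$ can multiply $V_n$ by 4 without affecting the limit law.

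We use (A1) only through the lemma of Sauer (1972): *a class of VC dimension at most $v$ picks out at most $(\ell+1)^v$ subsets from any $\ell$ points.*

Our first lemma is the double sample argument of Vapnik and Červonenkis (1971), with a quadratic offset as in Liang, Rakhlin and Sridharan (2015). Portier (2026) has a closely related exponential bound.

**Lemma 2.1.** Suppose a class $\mathcal A$ picks out at most $\Delta$ subsets from any $2n$ points. Then for every real $\lambda$,

$$\mathbb E\sup_{A\in\mathcal A}\exp\Big(\lambda n(P_n-P)A-\tfrac12\lambda^2n(P_n+P)A\Big)\le\Delta .\tag{2.1}$$

In particular,

$$\mathbb E\sup_{A\in\mathcal A}n(P_n+P)A\le4\sup_{A\in\mathcal A}nPA+2\log\Delta .\tag{2.2}$$

**Proof.** Take an independent copy $\{\xi_i'\}$ of the sample, and write $a_i=A(\xi_i)$ and $a_i'=A(\xi_i')$. By Jensen's inequality, replacing $nPA$ by $\sum a_i'$ can only increase the left side of (2.1). Exchanging $\xi_i$ with $\xi_i'$ preserves the joint law. Hence, with independent random signs $\sigma_i$, the left side is at most

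$$\mathbb E\sup_A\exp\sum_{i=1}^n\Big(\lambda\sigma_i(a_i-a_i')-\tfrac12\lambda^2(a_i+a_i')\Big).$$

Given both samples, the supremum has at most $\Delta$ distinct terms. Each has mean at most 1, because $\cosh x\le e^{x^2/2}$ and $(a_i-a_i')^2\le a_i+a_i'$. This proves (2.1).

For $\lambda=1$, Jensen's inequality gives $\mathbb E\sup_A n(P_n-3P)A\le2\log\Delta$, and (2.2) follows. ∎

**Theorem 2.2 (Consistency).** Assume (A1) and $Pf_n(\cdot,\theta_n)\le C\alpha_n$. Suppose a bounded positive sequence $\epsilon_n$ satisfies $n\alpha_n\epsilon_n^2/\log n\to\infty$ and

$$\sup_{|\theta-\theta_n|>\delta_n}Pg_n(\cdot,\theta)<-2\epsilon_n\alpha_n .\tag{2.3}$$

Then almost surely, for all large $n$, every maximizer of $P_nf_n(\cdot,\theta)$ lies within $\delta_n$ of $\theta_n$.

**Proof.** Put $\lambda=\sqrt{\log n/(n\alpha_n)}=o(\epsilon_n)$. Apply (2.1) with $\pm\lambda$ and $\Delta=(2n+1)^v$. By Markov's inequality and the Borel–Cantelli lemma, almost surely all the exponents are eventually below $\log(n^2\Delta)\le Cn\alpha_n\lambda^2$. For every $f=f_n(\cdot,\theta)$ we then have

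$$|P_nf-Pf|\le\tfrac12\lambda(P_nf+Pf)+C\lambda\alpha_n\le\tfrac12|P_nf-Pf|+C\lambda\alpha_n .$$

Thus eventually $|P_nf-Pf|\le\epsilon_n\alpha_n$ for all $f$. By (2.3), $P_ng_n(\cdot,\theta)<0$ whenever $|\theta-\theta_n|>\delta_n$. ∎

We now rescale. For $t$ in the ball $T_n=\{|t|\le L\delta_n/\gamma_n\}$, write $g_t=g_n(\cdot,\theta_n+\gamma_nt)$. Define

$$N=n\beta_n\gamma_n=(n\alpha_n\gamma_n^2)^2,\qquad X_n(t)=\frac{nP_ng_t}{\sqrt N},\qquad W_n(t)=\frac{n(P_n-P)g_t}{\sqrt N},$$

and set both processes to zero off $T_n$. Condition (A2) becomes

$$nP|g_s-g_t|\le CN|s-t| .\tag{2.4}$$

So a move of length $1/N$ affects a bounded expected number of observations. Since $\delta_n$ is bounded and $n\delta_n^{d+4}\ge1$, we have $N^{3/2}=n\delta_n^{d-2}\ge c\,n^{4/(d+4)}$. In particular $\log n\le CN^{1/4}$.

For $k\ge0$, let $t_k$ be obtained by rounding each coordinate of $t$ toward zero to a multiple of $2^{-k}$. Put $t_{-1}=0$. Note that $|t_k|\le|t|$ and $(t_k)_{k-1}=t_{k-1}$.

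**Lemma 2.3 (Rounding).** Under (A1) and (A2) there is a constant $C$ such that, for all integers $k$ with $-1\le k\le\log_2N$,

$$\mathbb E\sup_{t\in T_n}\frac{|W_n(t)-W_n(t_k)|}{1+|t|}\le C\,2^{-k/4}.\tag{2.5}$$

**Proof.** Let $m=\lfloor\log_2N\rfloor$. We bound the effect of each digit up to the $m$-th, and then the effect of all later digits together.

Let $0\le j\le m$ and $u\in T_n\cap2^{-j}\mathbb Z^d$. Put $h=g_u-g_{u_{j-1}}$ and $r=2^{-j}(1+|u|)$. Then $|h|\le1$ and $Nr\ge1$, and (2.4) gives $nPh^2\le CNr$. Take $\lambda=\pm(Nr)^{-1/2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp\Big(\pm\frac{W_n(u)-W_n(u_{j-1})}{\sqrt r}\Big)=\big(e^{-\lambda Ph}Pe^{\lambda h}\big)^n\le e^{n\lambda^2Ph^2}\le C.\tag{2.6}$$

Hence $\mathbb E|W_n(u)-W_n(u_{j-1})|^{4d}\le Cr^{2d}$. Define

$$D_j=\sup_{t\in T_n}\frac{|W_n(t_j)-W_n(t_{j-1})|}{1+|t|}.$$

Bounding the supremum by a sum over $u=t_j$, we get

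$$\mathbb ED_j^{4d}\le C\,2^{-2dj}\sum_{u\in2^{-j}\mathbb Z^d}(1+|u|)^{-2d}\le C\,2^{-dj}.\tag{2.7}$$

Therefore $\mathbb ED_j\le C2^{-j/4}$.

Each $|g_t-g_{t_m}|$ is a symmetric difference of two sets from the class in (A1). These differences pick out at most $(2n+1)^{2v}$ subsets from $2n$ points, and (2.4) gives $nP|g_t-g_{t_m}|\le C$. By (2.2),

$$\mathbb E\sup_{t\in T_n}|W_n(t)-W_n(t_m)|\le\frac{\mathbb E\sup_t n(P_n+P)|g_t-g_{t_m}|}{\sqrt N}\le\frac{C\log n}{\sqrt N}\le C\,2^{-m/4}.\tag{2.8}$$

Adding $\sum_{k<j\le m}\mathbb ED_j$ to (2.8) proves (2.5). ∎

Call an estimator $\hat\theta_n$ *localized* in either of two cases:

- $\mathbb P\{\hat\theta_n\in B_n\}\to1$, as Theorem 2.2 provides with $L=1$.
- $\hat\theta_n=\theta_n+O_p(\delta_n)$, and the assumed conditions hold for every $L$, with constants depending on $L$.

Write $\hat t_n=\gamma_n^{-1}(\hat\theta_n-\theta_n)$.

**Theorem 2.4 (Rate of convergence).** Assume (A1)–(A3). If $\hat\theta_n$ is localized and $P_ng_n(\cdot,\hat\theta_n)\ge-O_p(\alpha_n\gamma_n^2)$, then $\hat t_n=O_p(1)$.

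**Proof.** Lemma 2.3 with $k=-1$ gives $|W_n(t)|\le M_n(1+|t|)$ on $T_n$, where $\mathbb EM_n\le C$. On the event $\{\hat\theta_n\in B_n\}$, condition (A3) yields

$$-O_p(1)\le X_n(\hat t_n)\le-c|\hat t_n|^2+M_n(1+|\hat t_n|).$$

So $\hat t_n$ is $O_p(1)$ on that event. By localization, the probability of the complement tends to zero or can be made arbitrarily small by the choice of $L$. ∎

The following two remarks cover variants in Kim (1994). Neither is needed for (1.1).

**Remark 2.5.** Lemma 2.3 also holds for VC subgraph classes with values in $[0,1]$. Attach independent uniform variables $U_i$ to the $\xi_i$, and apply (2.2) to the symmetric differences of the subgraphs. Integrating out the $U_i$ by Jensen's inequality gives (2.8). The rest of the proof is unchanged.

**Remark 2.6.** Kim's Theorem 2.5 states the rate with (A2) replaced by the envelope bound $P\sup_{|\theta-\theta_n|\le R}g_n^2\le CR\beta_n$, for $R\le L\delta_n$. Our proof gives this after a change of grid, using the packing argument of Dudley (1978).

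On the shell $S_i=\{t\in T_n:i-1\le|t|<i\}$, all $g_t$ vanish off a set $G$ with $nPG\le CNi$. Call $s,t$ *separated* if $nP|g_s-g_t|>N2^{-j}$. Given $J\ge2$ pairwise separated points of $S_i$, draw $\ell=\lceil Ci2^j\log J\rceil$ independent points from $P(\cdot\mid G)$. For $C$ large, any two of the $J$ functions agree at all these points with probability at most $J^{-2}$. Some draw therefore distinguishes all of them. Hence $J\le(\ell+1)^v$, which implies $J\le C(i2^j)^{2v}$.

List a maximal separated subset of $S_i$. For $t\in S_i$, let $t_j$ be its first member not separated from $t$, and keep $t_{-1}=0$. The shell contributes at most $C(i2^j)^{4v}$ pairs $(t_j,t_{j-1})$, each satisfying (2.6) with $r=i2^{-j}$. In place of (2.7) we get

$$\mathbb ED_j^{16v}\le C\sum_{i\ge1}(i2^j)^{4v}(i2^{-j})^{8v}\,i^{-16v}\le C\,2^{-4vj}.$$

Again $\mathbb ED_j\le C2^{-j/4}$. The bound (2.8) and the proof of Theorem 2.4 are unchanged.

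## 3. WEAK CONVERGENCE

The rate came from Lemma 2.3 with $k=-1$. For large $k$, the same lemma reduces the convergence of $X_n$ to a central limit theorem at finitely many points.

Convergence $X_n\rightsquigarrow X$ for the topology of uniform convergence on compacta amounts to the following (van der Vaart and Wellner 1996, Theorems 1.3.4 and 1.6.1). For every $R$, and every bounded functional $\Phi$ that is Lipschitz for the supremum norm on $\{|t|\le R\}$, we have $\mathbb E^*\Phi(X_n)\to\mathbb E\Phi(X)$. Here $\mathbb E^*$ is outer expectation.

**Lemma 3.1 (Finite dimensional distributions).** Under (A2) and (A4), the finite dimensional distributions of $W_n$ converge to those of a centered gaussian process $W$ with covariance $H$ and continuous paths.

**Proof.** By (A4), $\mathbb EX_n(t)\to-\frac12t'Vt$, and so

$$\operatorname{Cov}\big(W_n(s),W_n(t)\big)=\frac nN\,P(g_sg_t)-\frac1n\,\mathbb EX_n(s)\,\mathbb EX_n(t)\longrightarrow H(s,t).$$

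The independent centered summands of $W_n(t)$ are bounded by $2N^{-1/2}\to0$, so the Lindeberg theorem applies.

Kolmogorov's theorem says that a process on $\Re^d$ has a continuous version if $\mathbb E|W(s)-W(t)|^a\le C|s-t|^{d+b}$ for some $a,b>0$ (Kallenberg 2002, Theorem 3.23). By (2.4), $\mathbb E(W(s)-W(t))^2\le C|s-t|$. Since $W$ is gaussian, the condition holds with $a=4d$ and $b=d$. ∎

**Theorem 3.2 (Weak convergence).** Under (A1), (A2) and (A4), $X_n\rightsquigarrow X$, where

$$X(t)=-\tfrac12t'Vt+W(t).$$

**Proof.** Fix $R$ and $\Phi$, and write $\Pi_kx(t)=x(t_k)$. By Lemma 2.3,

$$|\mathbb E^*\Phi(W_n)-\mathbb E\Phi(\Pi_kW_n)|\le C(1+R)2^{-k/4}.$$

Since $\Phi(\Pi_kx)$ depends on finitely many values of $x$, Lemma 3.1 gives $\mathbb E\Phi(\Pi_kW_n)\to\mathbb E\Phi(\Pi_kW)$. As $k\to\infty$, this limit tends to $\mathbb E\Phi(W)$ by continuity of the paths. Thus $W_n\rightsquigarrow W$. The nonrandom difference $X_n-W_n$ converges uniformly on compacta to $-\frac12t'Vt$, by (A4). ∎

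The notation $\arg\max$ in (1.1) presupposes a unique maximizer. The criterion in the next lemma is that of Kim and Pollard (1990, Lemma 2.6), on which Kim relies. It cannot simply be omitted, as the example $W(t)=B(|t|)$ with $B$ a Brownian motion shows. Our proof differentiates the maximum, a known device; see Pimentel (2014).

**Lemma 3.3 (The maximizer of $X$).** Under the conditions of Theorem 3.2, $X$ almost surely attains its supremum. The maximizer is almost surely unique if $\operatorname{Var}(W(s)-W(t))>0$ for all $s\ne t$.

**Proof.** Lemma 3.1 and Lemma 2.3 with $k=-1$ give $\mathbb E\max_{t\in S}|W(t)|/(1+|t|)\le C$ for every finite set $S$. By monotone convergence and continuity, the same bound holds for $S=\Re^d$. So $X(t)\to-\infty$ as $|t|\to\infty$, and the supremum is attained.

Fix $q\in\mathbb Q^d$ with $H(q,q)>0$, and put $b(t)=H(q,t)/H(q,q)=O(|t|^{1/2})$. The gaussian process $Y=X-W(q)b$ is independent of $W(q)$. Given $Y$, the function

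$$\psi(z)=\sup_t\big(Y(t)+zb(t)\big)$$

is finite and convex, hence differentiable off a countable set. It is therefore almost surely differentiable at $z=W(q)$. For each maximizer $t$ of $X$, the number $b(t)$ is a subgradient of $\psi$ at that point. So all maximizers have the same value of $H(q,\cdot)$. This is trivially true also when $H(q,q)=0$.

Almost surely, then, any two maximizers $s,t$ satisfy $H(q,s)=H(q,t)$ for all rational $q$, and by continuity for all $q$. Taking $q=s$ and $q=t$ gives $H(s,s)-2H(s,t)+H(t,t)=0$. Hence $s=t$. ∎

We can now prove the main theorem. This last step is the usual closed set argument (compare van der Vaart and Wellner 1996, Theorem 3.2.2).

**Theorem 3.4 (Limit distribution).** Assume (A1)–(A4), and suppose the maximizer $\tau$ of $X$ is almost surely unique. If $\hat\theta_n$ is localized and

$$P_nf_n(\cdot,\hat\theta_n)\ge\sup_\theta P_nf_n(\cdot,\theta)-o_p(\alpha_n\gamma_n^2),$$

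then

$$n^{1/3}\alpha_n^{(d+1)/(3d)}(\hat\theta_n-\theta_n)\ \rightsquigarrow\ \tau .$$

**Proof.** Let $F$ be a nonempty closed set. Take $R$ so large that $F$ meets $\{|t|\le R\}$, and define the Lipschitz functional

$$\Psi(x)=\sup_{|t|\le R}x(t)-\sup_{t\in F,\ |t|\le R}x(t).$$

If $\hat t_n\in F$ and $|\hat t_n|\le R$, then $\Psi(X_n)\le o_p(1)$. If $\Psi(X)\le0$ and $|\tau|\le R$, then $\tau\in F$, by continuity and uniqueness. Theorem 3.2 gives $\Psi(X_n)\rightsquigarrow\Psi(X)$, so

$$\limsup_n\mathbb P\{\hat t_n\in F\}\le\mathbb P\{\tau\in F\}+\mathbb P\{|\tau|>R\}+\limsup_n\mathbb P\{|\hat t_n|>R\}.$$

As $R\to\infty$ the last two terms vanish, the second of them by Theorem 2.4. The portmanteau theorem completes the proof. ∎

## 4. APPLICATION

In both examples $\Theta=\Re^d$ and $f_n(\cdot,\theta)=\theta+\delta_nK$.

**Example 4.1.** Let $K$ be the unit ball, with volume $\omega_d$, and put $\omega_0=1$. Let $P$ have a density $p$ that is twice continuously differentiable near $\theta_0$, with negative definite Hessian $-Q$ at $\theta_0$. Assume $\sup_{|x-\theta_0|>\eta}p(x)<p(\theta_0)$ for every $\eta>0$. Let $\delta_n\to0$ and $n\delta_n^{d+4}/\log n\to\infty$.

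Balls have VC dimension $d+1$, so (A1) holds. The bounded function

$$\alpha_n^{-1}Pf_n(\cdot,\theta)=\int_Kp(\theta+\delta_nu)\,du$$

converges to $\omega_dp(\theta)$ uniformly near $\theta_0$, together with its second derivatives. Outside any neighborhood of $\theta_0$ it is eventually below a constant smaller than $\omega_dp(\theta_0)$. Hence $\theta_n\to\theta_0$. Taylor's formula at $\theta_n$ now gives (A3) on a fixed neighborhood, and the first part of (A4) with $V=\omega_dQ$. Condition (2.3) follows with $\epsilon_n$ a small multiple of $\delta_n^2$, so the estimator is localized.

To find the volume of $K\triangle(K+z)$, integrate along lines parallel to $z$. A chord of length $l$ contributes $2\min(l,|z|)$. The volume is therefore at most $2\omega_{d-1}|z|$, with asymptotic equality as $z\to0$. This gives (A2), and also

$$\frac nN\,P(g_s-g_t)^2\longrightarrow2\omega_{d-1}\,p(\theta_0)\,|s-t| .$$

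By polarization, (A4) holds with

$$H(s,t)=\omega_{d-1}\,p(\theta_0)\big(|s|+|t|-|s-t|\big).$$

Lemma 3.3 gives uniqueness, and Theorem 3.4 gives (1.1). For $d=2$, $p(\theta_0)=c_0$ and $Q=2c_2I$, we recover the matrix $V=2\pi c_2I$, the covariance and the bandwidth condition of Kim's Example 4.2.

**Example 4.2.** Kim (1994) allows any fixed convex set as the kernel, and lists convex sets of one shape among the VC classes. For $d\ge3$, however, the translates of a convex body can have infinite VC dimension (Naszódi and Taschuk 2010, Example 4). Our proof covers these kernels too.

Let $K$ be any bounded convex Borel set with nonempty interior, and suppose (A2) holds on the ball of radius $2L\delta_n$. We show that Lemma 2.3, and hence Theorems 2.4, 3.2 and 3.4, hold without (A1). Localization remains a hypothesis. Only (2.8) needs a new argument.

Fix $x$. The set $S=\{t:f_n(x,\theta_n+\gamma_nt)=1\}$ is a translate of $-(\delta_n/\gamma_n)K$. Consider the lattice $2^{-m}\mathbb Z^d$.

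- If $t\notin S$, then by convexity some vertex of a lattice cell containing $t$ lies outside $S$.
- If $t\in S$, contract $S$ toward $t$ until its inradius is $\sqrt d\,2^{-m}$. The contracted set lies in $S$, contains both $t$ and a lattice point, and has diameter at most $C2^{-m}$.

In both cases $g_t(x)=g_w(x)$ for a lattice point $w$ with $|w-t_m|\le\kappa2^{-m}$, where $\kappa$ depends only on $K$. Thus $|g_t-g_{t_m}|\le A_{t_m}$, where

$$A_u=\max\big\{|g_w-g_u|:\ w\in2^{-m}\mathbb Z^d,\ |w-u|\le\kappa2^{-m}\big\}.$$

This maximum has a bounded number of terms, so $nPA_u\le C$ by (2.4). The number of lattice points $u$ in $T_n$ is at most $C(N\delta_n/\gamma_n)^d=C(n\alpha_n)^d$. Applying (2.2) to the finite class $\{A_u\}$, with $\Delta\le Cn^d$, proves (2.8).

## REFERENCES

(1) Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, **16**, 31–41.

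(2) Davydov, Y. and Zitikis, R. (2008). On weak convergence of random fields. *Annals of the Institute of Statistical Mathematics*, **60**, 345–365.

(3) Dudley, R.M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, **6**, 899–929.

(4) Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

(5) Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. Springer, New York.

(6) Kim, J. (1994). Asymptotic theory for multi-dimensional mode estimator. *Journal of the Korean Statistical Society*, **23**, No. 2.

(7) Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

(8) Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of the 28th Conference on Learning Theory*.

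(9) Naszódi, M. and Taschuk, S. (2010). On the transversal number and VC-dimension of families of positive homothets of a convex body. *Discrete Mathematics*, **310**, 77–82. arXiv:0907.5223.

(10) Pimentel, L.P.R. (2014). On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability*, **51**, 152–161. arXiv:1207.4469.

(11) Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

(12) Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, **13**, 145–147.

(13) Seo, M.H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Annals of Statistics*, **46**, 344–369. arXiv:1610.02753.

(14) van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

(15) Vapnik, V.N. and Červonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, **16**, 264–280.
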